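# Removing Inductive Data Types from Horn Clauses of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the removal of lists, trees and other inductive data types from constrained Horn clauses (CHCs). We require the removal to be *uniform*: it must preserve satisfiability under every interpretation of the constraints. De Angelis, Fioravanti, Pettorossi and Proietti (2018) gave a removal algorithm and a termination theorem for clauses whose data arguments all descend and goals without sharing cycles. We give a different algorithm that terminates on a strictly larger syntactic class, which admits accumulators and goals with sharing cycles. We also determine exactly when the new algorithm terminates on *moded* sets of clauses, which include all sets with linear heads: it does so if and only if the graphs of the partial derivations have bounded treewidth. This condition is optimal among those that depend only on how the clauses handle data structures. When it fails, some set of clauses that handles them in the same way has no uniform removal at all.

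**Keywords:** program verification, constrained Horn clauses, inductive data types, program transformation, treewidth.

## 1 Introduction

Many verification problems can be stated as the satisfiability of a set of constrained Horn clauses. Solvers work best when all variables range over basic types, such as integers and booleans. De Angelis et al. (2018) therefore proposed to remove inductive data types before solving, by a fold/unfold procedure called Algorithm $\mathcal E$.

Their termination theorem has two hypotheses. Every definite clause must have a *disjoint, quasi-descending slice decomposition*, and every goal must consist of atoms with distinct variables as arguments and have no *sharing cycle*. The first hypothesis excludes accumulators. The second excludes goals in which two computations on the same data meet again. Later methods handle more examples, but they give up termination, exactness, or the complete removal of the data types (see Section 7).

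Over the integers, data structures can always be coded as numbers. That merely moves the difficulty into the arithmetic, and it is not available over booleans or a dense order. We ask instead for a *uniform elimination*: a set of clauses on basic types that is equisatisfiable with the given set however the constraints are interpreted. The define, unfold and fold steps of Algorithm $\mathcal E$ are uniform in this sense, apart from the pruning of unsatisfiable constraints.

Our contributions are as follows.

1. We define the *width* of a set of clauses, which depends neither on its constraints nor on its basic arguments. We give an algorithm, called $\mathcal W$, whose output is always a uniform elimination of its input (Section 4 and Theorem 1).
2. On *moded* sets, Algorithm $\mathcal W$ terminates exactly when the width is finite. No bound on the width has to be supplied (Theorem 2).
3. We define the syntactic class of *guided* sets and prove that they have finite width. This class strictly contains that of the 2018 theorem and relaxes both of its hypotheses (Theorem 3).
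4. A set has finite width if and only if every set with the same data structure skeleton, up to the addition of facts, has a uniform elimination (Theorem 4). Without modes, no correct algorithm terminates on all sets of finite width (Theorem 5).

Algorithm $\mathcal W$ is based on tree automata rather than on fold/unfold rules. Our results concern termination and correctness, and we make no claim about efficiency. All proofs are in the Appendix.

## 2 A Tree Flattening Example

In the following clauses, $\mathit{flat}(T,A,B)$ puts the elements of the tree $T$ in front of the list $A$, and $\mathit{rev}(L,A,B)$ puts the reversal of $L$ in front of $A$.

1. $\mathit{flat}(\mathit{leaf},A,A)\leftarrow$
2. $\mathit{flat}(\mathit{node}(X,L,R),A,B)\leftarrow \mathit{flat}(R,A,C),\ \mathit{flat}(L,[X|C],B)$
3. $\mathit{rev}([\,],A,A)\leftarrow$
4. $\mathit{rev}([X|\mathit{Xs}],A,B)\leftarrow \mathit{rev}(\mathit{Xs},[X|A],B)$
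5. $\mathit{sum}([\,],N)\leftarrow N=0$
6. $\mathit{sum}([X|\mathit{Xs}],N)\leftarrow N=X+N_1,\ \mathit{sum}(\mathit{Xs},N_1)$
7. $\mathit{false}\leftarrow M\neq 2N,\ \mathit{flat}(T,[\,],U),\ \mathit{rev}(U,[\,],V),\ \mathit{flat}(T,V,W),\ \mathit{sum}(U,N),\ \mathit{sum}(W,M)$

Both hypotheses of the 2018 theorem fail. The second argument grows in clauses 2 and 4, and the first three atoms of goal 7 form a sharing cycle through $U$, $V$ and $T$. Already for the goal $\mathit{false}\leftarrow \mathit{rev}(L,[\,],R)$, Algorithm $\mathcal E$ diverges: for every $n$ it introduces a definition with body $\mathit{rev}(L,[X_n,\dots,X_1],R)$.

However, each predicate inspects only one argument and uses each accumulator only once. We will see that this keeps the derivations tree-like, so Algorithm $\mathcal W$ turns clauses 1–7 into an equisatisfiable set of clauses on integers.

## 3 Preliminaries

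**Clauses.** Types are *basic* or *non-basic*. Non-basic types are generated freely by constructors, and every type is inhabited. Terms are made of variables and constructors, so a term of basic type is a variable. A *constraint* is a first-order formula, with equality, on the basic types.

A *clause* has the form $H\leftarrow c,A_1,\dots,A_m$, where $c$ is a constraint and the $A_j$ are atoms. The head $H$ is an atom (a *definite clause*) or $\mathit{false}$ (a *goal*). All sets of clauses are finite. Given a structure $\mathbb D$ for the constraint language, a set is *$\mathbb D$-satisfiable* if it has a model that extends $\mathbb D$ and interprets the non-basic types freely.

**Definition 1 (Uniform Elimination).** A *uniform elimination* of $S$ is a set $U$ of clauses over the same constraint language such that all arguments in $U$ have basic types and, for every $\mathbb D$, the set $S$ is $\mathbb D$-satisfiable iff $U$ is.

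The *skeleton* of a clause is obtained by deleting its constraint and all basic arguments of its predicates and constructors. The *stub* of a predicate $p$ is the fact $p(X_1,\dots,X_r)\leftarrow$, with distinct variables. We write $S^+$ for $S$ together with the stubs of its predicates. Sets $S_1$ and $S_2$ are *similar* if $S_1^+$ and $S_2^+$ have the same skeletons. Throughout, $s\ge2$ bounds the number of symbols in a clause of $S^+$.

**Treewidth.** A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The *treewidth* $\mathrm{tw}$ is the least possible size of a largest bag, minus one. The graph of a relational structure joins distinct elements that occur together in a tuple.

A *$k$-expression* denotes a finite relational structure in which some elements carry distinct names from $\{0,\dots,k\}$. It is built from:

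- the constant $i$, a single element named $i$;
- the constant $R(i_1,\dots,i_r)$, a single tuple on named elements;
- $e_1\parallel e_2$, the disjoint union with equally named elements fused;
- $\mathit{forget}_i(e)$, which removes the name $i$.

An expression is *closed* if no name remains. We use the following known facts, where MSO stands for monadic second-order logic.

**(F1)** A non-empty finite structure has treewidth at most $k$ iff it is denoted by a closed $k$-expression. From $k$ and an MSO sentence one can compute a finite tree automaton accepting exactly the closed $k$-expressions whose structure satisfies the sentence (Courcelle 1990; Courcelle and Engelfriet 2012).

**(F2)** From $k$ one can compute the finite set of forbidden minors for treewidth at most $k$ (Lagergren and Arnborg 1991). Hence one can compute an MSO sentence $\psi_k$ expressing $\mathrm{tw}>k$.

**(F3)** If $\mathrm{tw}(G)\ge\ell$, then to each set $X$ of at most $\ell$ vertices one can assign a component $\beta(X)$ of $G-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$ (Seymour and Thomas 1993).

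**(F4)** For every set $U$ of clauses on one basic type, with constraints over a relational signature, there is an $\ell$ with the following property. If Duplicator wins the $\ell$-pebble game on two finite structures, then $U$ is satisfiable over both or over neither. This holds because all stages of the bottom-up evaluation of $U$ are first-order definable with a fixed number of variables (Kolaitis and Vardi 1992).

## 4 Eliminating Data Structures of Bounded Width

A *derivation* of $S$ is a finite tree whose nodes are labelled by clauses of $S$, with a goal at the root. A node has one child for each of its body atoms, labelled by a clause whose head has the predicate of that atom. Derivations of $S^+$ represent the partial derivations of $S$.

A *place* is a pair consisting of a node and an occurrence of a term in the skeleton of its clause. Subterm occurrences count as places too.

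**Definition 2 (Layout).** A *layout* of a derivation $d$ is a type-respecting equivalence on its places. Its classes are called *cells*, and it must satisfy the following conditions.

- **(L1)** Occurrences of the same variable at the same node are equivalent. Each argument of a body atom is equivalent to the corresponding head argument at the corresponding child.
- **(L2)** Equivalent constructor places have the same constructor, and their $i$-th immediate subterms are equivalent. The cell of these subterms is the *$i$-th child* of their cell.
- **(L3)** The child relation on cells is acyclic.

A cell without constructor places is *free*. A derivation is *consistent* if it has a layout. In that case the intersection of all its layouts is again a layout, called *canonical* and denoted by $G(d)$. It is the usual graph representation of a most general unifier (Paterson and Wegman 1978).

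We view a layout as a relational structure whose elements are the nodes and the cells. Its relations are:

- $\mathit{Clause}_C(n)$: node $n$ is labelled by $C$;
- $\mathit{Call}_{C,j}(n,n')$: node $n$ is labelled by $C$, and $n'$ is its $j$-th child;
- $\mathit{At}_{C,o}(n,c)$: node $n$ is labelled by $C$, and the place $(n,o)$ lies in the cell $c$.

**Definition 3 (Width).** The *width* $w(S)$ is the supremum of $\mathrm{tw}(G(d))$ over all consistent derivations $d$ of $S^+$ (and $0$ if there are none).

Similar sets have the same width.

We now put the basic data back. Give each element of a layout a vector $Z$ consisting of $s$ *fields* and $s$ *locals* of each basic type. The locals of a node hold the basic variables of its clause. With each relation $R$ we associate a constraint $\gamma_R$.

- For $\mathit{Clause}_C$, it states the constraint of $C$ on the locals and equates the basic arguments of the head with the fields.
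- For $\mathit{Call}_{C,j}$, it equates the basic arguments of the $j$-th body atom with the fields of the child.
- For $\mathit{At}_{C,o}$, it equates the basic arguments of the constructor at $o$ with the fields of the cell. If $o$ is a variable, it is $\mathit{true}$.

A *$\mathbb D$-solution* of a structure assigns values to all its vectors so that $\gamma_R$ holds on every tuple of every relation $R$.

**Lemma 1.** $S$ is $\mathbb D$-unsatisfiable iff $G(d)$ has a $\mathbb D$-solution for some consistent derivation $d$ of $S$.

A *link* of a layout is a pair of places that either is required to be equivalent by (L1), or consists of the $i$-th immediate subterms of two constructor places in the same cell.

**Lemma 2.** A layout is canonical iff the places of each cell are connected by links. Consequently, one can compute an MSO sentence $\varphi_S$ whose finite models are, up to isomorphism, the canonical layouts of the consistent derivations of $S$.

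The algorithm uses the following mode discipline, which is essentially that of simply moded programs with linear head inputs (Apt and Etalle 1993).

**Definition 4 (Moded Set).** Declare each non-basic argument position of each predicate to be *in* or *out*. In a skeleton $H\leftarrow A_1,\dots,A_m$, the *receiving* arguments are the in-arguments of $H$ and the out-arguments of the $A_j$. All other arguments are *sending*. A set is *moded* if, for some declaration and some ordering of the bodies, every skeleton satisfies:

- **(M1)** no variable occurs twice in the receiving arguments;
- **(M2)** each out-argument of $A_j$ is a variable not occurring in the in-arguments of $A_1,\dots,A_j$.

Being moded is decidable by finite search. If no head repeats a non-basic variable, the set is moded with all positions declared *in*.

Any set can be brought into that form, as in De Angelis et al. (2018). Rename the repeated occurrences in each head and equate them in the body by recursively defined equality predicates. We call this step $\mathit{Linearize}$. It preserves $\mathbb D$-satisfiability for every $\mathbb D$, although it may increase the width.

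---

**The Elimination Algorithm $\mathcal W$.**

*Input:* a set $S$ of clauses. *Output:* a uniform elimination of $S$.

**if** $S$ is not moded **then** $S:=\mathit{Linearize}(S)$;

$k:=0$; **while** $\mathit{Exceeds}(S,k)$ **do** $k:=k+1$;

**return** $\mathit{Compile}(S,k)$.

---

**Procedure $\mathit{Exceeds}(S,k)$.** By (F1) and (F2), construct the automaton for $\varphi_{S^+}\wedge\psi_k$ on closed $(k+2s+1)$-expressions. Return *true* iff its language is non-empty.

---

**Procedure $\mathit{Compile}(S,k)$.** Construct a bottom-up automaton for $\varphi_S$ on closed $k$-expressions. By a product construction, let each state $q$ determine the set $I(q)$ of current names. Take disjoint vectors $Z_0,\dots,Z_k$ of variables, and let $Z_q$ list the $Z_i$ with $i\in I(q)$. Return the following clauses.

| Transition or state | Clause |
|---|---|
| $i\to q$ | $\mathit{new}_q(Z_q)\leftarrow$ |
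| $R(i_1,\dots,i_r)\to q$ | $\mathit{new}_q(Z_q)\leftarrow\gamma_R(Z_{i_1},\dots,Z_{i_r})$ |
| $q_1\parallel q_2\to q$ | $\mathit{new}_q(Z_q)\leftarrow \mathit{new}_{q_1}(Z_{q_1}),\ \mathit{new}_{q_2}(Z_{q_2})$ |
| $\mathit{forget}_i(q_1)\to q$ | $\mathit{new}_q(Z_q)\leftarrow \mathit{new}_{q_1}(Z_{q_1})$ |
| $q$ accepting | $\mathit{false}\leftarrow \mathit{new}_q$ |

---

The output contains only renamed constraints of $S$ and equalities between variables.

## 5 Correctness and Termination of the Transformation

**Theorem 1 (Partial Correctness).** For every set $S$ and every integer $k\ge w(S)$, the set $\mathit{Compile}(S,k)$ is a uniform elimination of $S$. Whenever Algorithm $\mathcal W$ terminates, it returns a uniform elimination of its input.

**Theorem 2 (Termination).** Let $S$ be moded. Then Algorithm $\mathcal W$ terminates on $S$ iff $w(S)$ is finite, and in that case the final value of $k$ is $w(S)$.

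Next we give a syntactic class of finite width.

**Definition 5 (Guided Set).** A moded set is *guided* if its in-positions can be divided into *descending* and *accumulating* ones so that the following conditions hold. In the skeleton of every definite clause:

- **(G1)** no variable occurs twice in the sending arguments;
- **(G2)** the accumulating arguments of the head are variables;
- **(G3)** each descending argument of a body atom either is a subterm of a descending argument of the head, or shares no variable with the receiving arguments. Moreover, no two descending arguments of one body atom share variables with the same argument of the head.

In the skeleton of every goal $\mathit{false}\leftarrow A_1,\dots,A_m$:

- **(G4)** for each $j$, all descending arguments of $A_j$, with at most one exception, are variables that occur nowhere else in $A_1,\dots,A_j$.

For comparison, we recall the notions in the 2018 theorem.

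- A *slice* of a clause selects at most one non-basic position of each predicate. A *slice decomposition* is a set of slices covering all non-basic positions.
- A decomposition is *disjoint* if different slices share no variable.
- It is *quasi-descending* if each slice has three properties: the selected terms are linear; those of different body atoms share no variable; and a body term that shares a variable with the head term is a subterm of it.
- A *sharing cycle* of a goal is a cycle in the bipartite graph that joins each of its distinct atoms to its non-basic variables.

**Theorem 3 (Termination on Guided Sets).**

(a) If $S$ is guided, then $w(S)\le s^{O(s^2)}$. Hence Algorithm $\mathcal W$ terminates on $S$ and returns a uniform elimination.

(b) Suppose that every definite clause of $S$ has a disjoint, quasi-descending slice decomposition, that every goal atom has distinct variables as arguments, and that no goal has a sharing cycle. Then, after deleting repeated goal atoms, $S$ is guided, with all non-basic positions descending.

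**Example 1.** Clauses 1–7 are guided. Declare the positions of $\mathit{flat}$ and $\mathit{rev}$ to be descending, accumulating and out, in this order, and the list position of $\mathit{sum}$ to be descending. Thus the inclusion in Theorem 3(b) is strict.

**Example 2.** Theorem 2 also covers sets that are not guided.

- $\mathit{inc}([\,],[\,])\leftarrow$
- $\mathit{inc}([X|\mathit{Xs}],[Y|\mathit{Ys}])\leftarrow Y=X+1,\ \mathit{inc}(\mathit{Xs},\mathit{Ys})$
- $\mathit{ge}([X|\mathit{Xs}],[Y|\mathit{Ys}])\leftarrow X\ge Y$
- $\mathit{ge}([X|\mathit{Xs}],[Y|\mathit{Ys}])\leftarrow \mathit{ge}(\mathit{Xs},\mathit{Ys})$
- $\mathit{false}\leftarrow \mathit{inc}(U,V),\ \mathit{ge}(U,V)$

By (M1), (M2) and (G4), whichever goal atom comes second would need an accumulating position, and (G2) forbids this. Yet the set is moded. A derivation has at most two nodes at each depth, and each cell has places at only two consecutive depths. So the width is finite, and $\mathcal W$ terminates.

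Uniformity also gives decision procedures.

**Corollary 1.** Satisfiability of moded sets of finite width, and in particular of guided sets, is decidable over any given finite structure $\mathbb D$. It is also decidable over $(\mathbb Q,<)$ with quantifier-free constraints and rational constants.

Indeed, the least model of the definite clauses in the output can be computed bottom-up. In the first case there are finitely many tuples. In the second there are finitely many order types of tuples relative to the constants that occur.

## 6 Optimality of the Termination Condition

Guidedness depends only on skeletons and is preserved by adding stubs. The next theorem shows that any condition of this kind that guarantees a uniform elimination implies finite width, whatever method is used to find the elimination.

**Theorem 4 (Optimality).** A set $S$ has finite width iff every set similar to $S$, over any constraint language, has a uniform elimination.

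The lower bound allows the elimination to use arbitrary first-order constraints. It says nothing about methods that exploit one fixed theory, such as arithmetic.

By Theorems 2 and 4, Algorithm $\mathcal W$ terminates on a moded set exactly when all similar sets have uniform eliminations. The hypothesis that the set is moded cannot simply be dropped.

**Theorem 5.** No algorithm returns only uniform eliminations of its inputs and terminates on every set of finite width.

## 7 Related Work and Conclusions

The closest result is the termination theorem of De Angelis et al. (2018). Theorem 3 enlarges its class, and Theorem 4 identifies the limit of such enlargements for uniform methods.

Our proofs do not use that theorem, and we make no claim about the termination of Algorithm $\mathcal E$ itself. Its proof sketch relies on the absence of sharing cycles being preserved by unfolding (Property P1 there), and this can fail. Take the goal $\mathit{false}\leftarrow q(Y,Z),a(Y),a(Z)$ with the clauses $a(T)\leftarrow a(T)$ and $q(f(Y_1,Y_2),f(Z_1,Z_2))\leftarrow q(Y_1,Z_1),q(Y_2,Z_2)$. Unfolding $q$ first yields a cycle through $Y_1,Y_2,Z_2,Z_1$.

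Difference predicates (De Angelis et al. 2022a) remove data types in more cases than Algorithm $\mathcal E$, but the resulting algorithm may diverge and is complete only under extra hypotheses. Methods based on catamorphisms (De Angelis et al. 2022b, 2024; Katsura et al. 2025) or on finite models (Kostyukov et al. 2021) either abstract the data structures or retain them. All these methods target practical solving and apply to sets of infinite width too, so they complement ours.

Our constructions borrow several ideas.

- Representing computations as MSO-definable graphs of bounded treewidth is the method of Madhusudan and Parlato (2011).
- Faella and Parlato (2022, 2025) compile tree-shaped encodings with data into CHCs. Their 2025 encoding of heap programs has parameters that can be increased when a further CHC query detects an overflow. $\mathit{Compile}$ belongs to this line of work, whereas $\mathit{Exceeds}$ is a decidable test that ignores the data.
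- Guided predicates resemble single-use macro tree transducers (Engelfriet and Maneth 1999). Width bounds for the origin graphs of string transducers appear in Bojańczyk et al. (2017).
- The proof of Theorem 4 applies the parity construction of Cai et al. (1992) to a graph of large treewidth. Dawar and Richerby (2007), Atserias et al. (2007) and Rossman (2025) use it in this way.

Two questions remain open here. One is whether $\mathcal W$ can be made practical. The other is when its output has models definable in linear arithmetic, as current solvers need.

## Appendix

### A. Layouts

**Proof of Lemma 1.** $S$ is $\mathbb D$-unsatisfiable iff some derivation of $S$ can be instantiated by values so that all constraints hold and each body atom equals the head of its child.

Given such an instance, equality of values is a layout, and $G(d)$ refines it. The values of the basic variables, together with the basic arguments of the heads and of the values of the cells, form a solution.

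Conversely, take a solution and give each cell a value by recursion along (L3). A free cell gets any value of its type. Any other cell gets its constructor applied to its fields and to the values of its children. Give each non-basic variable the value of its cell. By induction on terms, every place evaluates to the value of its cell. By (L1) and the constraints $\gamma_R$, this is an instance as required. ∎

**Proof of Lemma 2.** The links of a layout generate an equivalence that refines it and still satisfies (L1)–(L3). For the canonical layout, the two equivalences therefore coincide.

Conversely, suppose that every cell is connected by links. Argue by induction along (L3), treating parents before children. If all parents of a cell $c$ are canonical cells, then every link inside $c$ joins canonically equivalent places. So $c$ is a canonical cell.

The following conditions are first-order: each node has one label; the relations $\mathit{Call}$ and $\mathit{At}$ are functions of the appropriate kind; every cell has a place; and (L1) and (L2) hold. It is expressible in MSO that the nodes form a tree with a goal at the root, and that (L3) holds. Finally, a set of places is a tuple of sets of nodes, one for each term occurrence in $S$. So connectivity by links is expressible in MSO as well. ∎

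### B. Correctness and termination

Let $d$ be a consistent derivation of a moded set. We construct $G(d)$ by *executing* $d$, depth-first and from left to right, using two operations on the terms of the skeletons.

- To *match* a term against a cell $c$, put its place in $c$. If the term is a variable, bind it to $c$. Otherwise, if $c$ is free, first *expand* it by giving it the constructor of the term and fresh free children. Then match the immediate subterms against the children of $c$.
- To *build* a term, put each bound variable in its cell and bind each unbound variable to a fresh free cell. Give each constructor occurrence a fresh cell whose children are the cells of its immediate subterms.

A node is executed on a tuple of *in-cells* as follows.

1. Match the in-arguments of the head against the in-cells.
2. For each body atom in turn, build its in-arguments, execute the child on the resulting cells, and bind the out-variables to the returned cells.
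3. Build the out-arguments of the head and return their cells.

By (M1) and (M2), a variable is always unbound when it is matched or receives a returned cell. Each place either starts a new cell or joins a cell to which (L1) and (L2) force it to belong. Since $d$ is consistent, no clash of constructors occurs. At the end (L1) and (L2) hold, so the result is $G(d)$. Note that cells are never merged, and an existing cell acquires children only by expansion.

**Lemma 3.** Let $S$ be moded. If $w(S)>k$, then some consistent derivation $d$ of $S^+$ has $k<\mathrm{tw}(G(d))\le k+2s+1$.

*Proof.* Take a consistent derivation whose canonical layout has treewidth greater than $k$. Let $d_t$ consist of its first $t$ nodes in preorder, with a stub for each missing child. Each $d_t$ is consistent, and $G(d_1)$ has at most $2s+1$ elements. It suffices to show that
$$\mathrm{tw}(G(d_{t+1}))\le \mathrm{tw}(G(d_t))+2s+1 .$$

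The derivation $d_{t+1}$ replaces one stub $n$ of $d_t$ by a node $n'$ whose children are stubs. In the execution of $d_t$, the stub $n$ returns distinct fresh free cells, and only stubs are entered afterwards. So in $G(d_t)$ these cells are still free, and they are not reachable from the in-cells of $n$.

Remove $n$ from $G(d_t)$ and execute $n'$ on the same in-cells. Then identify each cell formerly returned by $n$ with the corresponding cell returned by $n'$. The former cells are distinct and still free, so (L2) requires no further identification. All identifications made are forced, so the result is $G(d_{t+1})$.

Every new or merged cell contains a place of $n'$. Deleting $n'$, its at most $s$ children, and the at most $s$ cells containing its places therefore leaves a subgraph of the graph of $G(d_t)$. ∎

Thus, for moded $S$, the procedure $\mathit{Exceeds}(S,k)$ returns *true* iff $w(S)>k$.

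**Proof of Theorem 1 (Partial Correctness).** Fix $\mathbb D$. We claim that $\mathit{new}_q(\bar a)$ is derivable from $\mathit{Compile}(S,k)$ iff some $k$-expression has a run ending in $q$ and its structure has a solution giving the values $\bar a$ to the named elements.

This follows by induction on derivations in one direction and on expressions in the other. For $\parallel$, two solutions combine exactly when they agree on the common names. For $\mathit{forget}_i$, the vector $Z_i$ is projected away.

Hence the output is $\mathbb D$-unsatisfiable iff some model of $\varphi_S$ of treewidth at most $k$ has a solution. If $k\ge w(S)$, Lemmas 1 and 2 show that this holds iff $S$ is $\mathbb D$-unsatisfiable.

Finally, Algorithm $\mathcal W$ runs its loop on a moded set that is equisatisfiable with the input over every $\mathbb D$. By Lemma 3, it leaves the loop only when $k$ is at least the width of that set. ∎

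**Proof of Theorem 2 (Termination).** Each procedure call terminates. By Lemma 3, the loop stops at the least $k\ge w(S)$ if there is one, and runs forever otherwise. ∎

### C. Guided sets

In this part we add to the graph of a layout an edge between each cell and each of its children. This cannot decrease the treewidth.

A *path* follows child pointers and records their indices. A tuple of cells is *unshared* if at most one path leads from the tuple to any given cell. Expansions preserve this property. Put $b=s^{s+3}$.

We first analyse a single goal atom. Let $S$ be guided, and note that $S^+$ is guided too. Let $D$ be a consistent derivation whose root is an auxiliary goal $\mathit{false}\leftarrow p(X_1,\dots,X_r)$, with distinct variables, and whose other nodes are labelled by clauses of $S^+$. Let $H=G(D)$.

**Lemma 4.**

(i) The in-cells of every node are unshared, and so is the tuple of cells of the out-variables among the $X_j$. The cells of the accumulating $X_j$ are free.

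(ii) Each vertex $x$ of $H$ can be assigned a subtree $D(x)$ of $D$ so that adjacent vertices have intersecting subtrees, and each node lies in at most $b$ subtrees. In particular, $\mathrm{tw}(H)<b$.

(iii) Let $P$ be the tree of cells reachable from one descending $X_j$. Each vertex $x$ of $H$ can be assigned a subtree $P(x)$ of $P$ so that adjacent vertices have intersecting subtrees, $x\in P(x)$ for $x\in P$, and each edge of $P$ lies in at most $2b$ subtrees.

*Proof.* We start with an observation. Let $t'$ be a descending argument of a body atom at a node $n$, and suppose that a path $u$ leads from the cell of $t'$ to a cell $c$. By (G1) and (G3), one of the following holds.

- **(A)** The cell $c$ was built for $t'$, or has grown by expansions from a cell built for $t'$. We then say that $c$ *originates* at $n$.
- **(B)** The term $t'$ contains a variable and is the subterm at some position $v$ of a descending head argument $t$. The path $vu$ leads from the cell of $t$ to $c$.

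A cell originates at no more than one node. By iterating the observation, every cell reachable from a descending head argument of $n$ originates at a proper ancestor of $n$.

*(i)* During the execution, consider the tuple formed by the cells being passed, matched or built, together with the cells of the bound variables that have not yet been used in a sending argument. Matching a constructor replaces a component by its children. Building adds fresh free cells and replaces components by a fresh common parent. By (G1), no variable is used twice. So this tuple is always unshared, which gives the first two claims.

By (G2), only cells reachable from descending head arguments are expanded. Such cells stem from descending body arguments by (A), so the cells of the accumulating $X_j$ stay free.

*(ii)* For a cell $c$, let $Q(c)$ be the set of nodes from whose descending arguments, in the head or the body, $c$ is reachable. For $n\in Q(c)$, let $\delta_n(c)$ be the length of a shortest such path.

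If $Q(c)$ is non-empty, the observation shows that it is a subtree whose top is the origin of $c$. It also shows that every other node of $Q(c)$ reaches $c$ from its head. By (i), (G1) and (G3), the descending arguments of all body atoms of a node together form an unshared tuple. Thus a node of $Q(c)$ has at most one child in $Q(c)$, and $Q(c)$ is a downward chain of nodes.

By (B), the path to $c$ from the body of a node is never longer than the path from its head. So $\delta_n(c)$ does not increase down this chain, and
$$Q'(c)=\{n\in Q(c):\delta_n(c)\le s\}$$
is connected. It contains every node that has a place of $c$ inside a descending argument.

Let $D(c)$ consist of $Q'(c)$ and all nodes that have a place in $c$. If the first place of $c$ lies outside the descending arguments, then $Q(c)$ is empty. Every later place outside the descending arguments joins $c$, by (L1), through an earlier place at the same node or an adjacent node. So $D(c)$ is connected.

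For a node $n$, let $D(n)$ consist of $n$ and its children. Adjacent vertices then have intersecting subtrees; for a cell and its child, this is because both have places at a common node. Each node lies in at most $s\cdot s^{s+1}+s+2\le b$ subtrees.

*(iii)* We give *addresses* to some descending arguments.

- The chosen $X_j$ has the empty address.
- A head argument inherits the address, if any, of the corresponding argument at the parent.
- A descending body argument that contains a variable, and is the subterm at position $v$ of a head argument with address $\alpha$, has address $\alpha v$.

By induction, an argument with address $\alpha$ unfolds to the same term as the cell of $P$ at $\alpha$. In particular, every address is a path in $P$.

By (G3), each head has at most one argument with an address. If it has one, call the node *tracked*. The addressed arguments of two different body atoms contain variables and share none, so their addresses are incomparable in the prefix order. Hence tracked nodes that are incomparable in $D$ have incomparable addresses.

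Define $g:D\to P$ as follows. The root of $D$ goes to the root of $P$. A tracked node goes to the cell at its address. Any other node goes to the image of its parent.

An edge of $D$ *crosses* an edge $e$ of $P$ if $g$ sends its ends to different sides of $e$. Both its ends are then tracked, and its lower end is sent below $e$.

We claim that all edges crossing $e$ have the same upper end. Suppose that $(n_1',n_1)$ and $(n_2',n_2)$ cross $e$, with distinct upper ends $n_1'$ and $n_2'$. The cells $g(n_1')$ and $g(n_2')$ are both ancestors of $e$, so the two nodes are comparable in $D$. Say $n_1'$ is a proper ancestor of $n_2'$. The addresses of $n_1$ and $n_2'$ are also comparable, so $n_1$ is $n_2'$ or an ancestor of it. Then $g(n_2')$ lies below $e$, a contradiction.

Let $P(x)$ be the smallest subtree of $P$ containing $g(D(x))$, and also containing $x$ if $x\in P$. Adjacent vertices have intersecting subtrees by (ii). If $e$ lies in $P(x)$, there are two cases.

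- $D(x)$ contains an edge crossing $e$. Then it contains the common upper end of these edges, which happens for at most $b$ vertices $x$.
- $x\in P$, and $e$ separates $x$ from $g(D(x))$. Then $x$ is not the root of $P$, so it was created while matching a descending head argument at some $n\in D(x)$. Since $x$ originates at the root of $D$, case (B) applies at each intermediate node. Together with (i), this shows that the argument has an address and that $x$ is at most $s$ steps below $g(n)$. So $x$ is at most $s$ steps below the upper end of $e$, which holds for at most $s^{s+1}\le b$ cells.

This gives the bound $2b$. ∎

**Lemma 5.** Let $H$ and $P$ be as in Lemma 4, and let $K$ be a graph disjoint from $H$ with $\mathrm{tw}(K)<t$. Let $\pi:P\to K$ map edges to edges and send at most $\mu$ cells to any vertex. Identifying each $c\in P$ with $\pi(c)$ gives a graph of treewidth less than $t(1+\mu y)+b$, where $y=1+2b(s+1)$.

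*Proof.* Call a vertex $x$ of $H$ *local at $c$* if $x\notin P$ and $P(x)=\{c\}$. Let $Y(c)$ be the set of non-local vertices $x$ with $c\in P(x)$. Each of them is $c$ itself or has in $P(x)$ an edge incident with $c$. So $|Y(c)|\le y$.

Take a tree decomposition of $K$ with bags of size at most $t$. Add $Y(c)$ to every bag containing $\pi(c)$. A non-local vertex $x$ now lies in exactly the bags that meet the connected set $\pi(P(x))$, and these bags form a subtree. For $c\in P$ they include all bags containing $\pi(c)$, so the identifications preserve connectedness. Adjacent non-local vertices lie in a common $Y(c)$.

The neighbours of a vertex local at $c$ are either local at $c$ or in $Y(c)$. For each $c$, take a decomposition of the vertices local at $c$ with bags of size at most $b$. Add $Y(c)$ to all its bags and attach it to a bag containing $\pi(c)$. The result is a tree decomposition with bags of size at most $t(1+\mu y)+b$. ∎

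**Proof of Theorem 3(a).** Let $d$ be a consistent derivation of $S^+$ whose goal has the atoms $A_1,\dots,A_m$, with $m\le s$. Let $K_i$ be the canonical layout of the derivation restricted to $A_1,\dots,A_i$, with the goal node deleted and all cells kept.

We show by induction that, in $K_i$, at most $s^i$ paths lead from the cell of any one variable of $A_1,\dots,A_i$ to any given cell. At the same time we bound $t_i=\mathrm{tw}(K_i)+1$. The layout $K_0$ is empty.

Call the exceptional argument of $A_i$ in (G4) its *guide*. If there is no exception, choose any descending argument. Let $H$ be the layout of Lemma 4 for the subtree of $d$ below $A_i$, and let $P$ be the tree for the position of the guide. If $A_i$ has no descending argument, let $P$ be empty. We obtain $K_i$ in three steps.

1. In $K_{i-1}$, build the guide and the accumulating arguments of $A_i$. This adds at most $s$ cells.
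2. Define $\pi$ on $P$ from the top down, sending the root to the cell of the guide. If $c$ has a constructor, expand $\pi(c)$ if it is free, and send the children of $c$ to those of $\pi(c)$. No clash occurs, because $d$ is consistent. This step only attaches pendant trees. Call the result $K$.
3. Add $H$ without its auxiliary root node. Identify each $c\in P$ with $\pi(c)$, and each accumulating cell of $H$ with the cell of the corresponding argument of $A_i$.

By (M1), (M2) and (G4), the remaining arguments of $A_i$ are distinct new variables, and they take their cells from $H$. By Lemma 4(i), the accumulating cells of $H$ are free, distinct and outside $P$. So the result satisfies (L1) and (L2). All identifications are forced, and hence the result is $K_i$. Step 3 gives no cell of $K$ new children.

*Counting paths.* Expansions do not increase the maximal number of paths to a cell. So the induction hypothesis still holds for the old variables, and a variable first built in Step 1 has at most one path to any cell.

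Let $\bar a$ be the tuple of cells of the guide and the accumulating arguments. These arguments contain at most $s$ variable occurrences. Thus at most $s^i$ paths lead from $\bar a$ to any cell of $K$. Distinct cells of $P$ correspond to distinct paths from the guide, so $\pi$ sends at most $s^i$ cells to any cell.

Now let $X$ be one of the remaining arguments of $A_i$. Its cell is unshared in $H$, so at most one path leads from it to any cell outside $K$. A path from $X$ to a cell of $K$ first enters $K$ through a cell $c$ of $H$ that lies in $P$ or is accumulating. The part of the path up to $c$ is determined by $c$. Moreover, no such entry cell is a proper ancestor of another in $P$, since the latter would then have two paths from $X$ in $H$.

Replace the part up to $c$ by the path from the root of $P$ to $c$, or by the empty path if $c$ is accumulating. This maps the paths from $X$ injectively to paths from $\bar a$ with the same end. The bound $s^i$ follows.

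*Bounding the treewidth.* We have $\mathrm{tw}(K)<t_{i-1}+s+2$. Each of the at most $s$ identifications of accumulating cells raises the treewidth by at most one. By Lemma 5,
$$t_i\le (t_{i-1}+s+2)(1+s^iy)+b+s .$$
Since $i\le s$ and $b,y\le s^{O(s)}$, we obtain $t_m\le s^{O(s^2)}$. Restoring the goal node adds at most one. Theorems 1 and 2 give the remaining claims. ∎

**Proof of Theorem 3(b).** Declare all non-basic positions descending. Then (M2) and (G2) hold vacuously.

In a definite clause, two different head arguments lie in different slices. Two different body arguments lie in different slices, or in different atoms of the same slice. Disjointness and quasi-descent therefore give (M1) and (G1).

A body argument that shares a variable with a head argument lies in the same slice, so it is a subterm of that head argument. Two arguments of one atom lie in different slices, so they cannot both share variables with the same head argument. This gives (G3).

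For a goal, the bipartite graph of atoms and non-basic variables is a forest. Root each component at an atom and list the atoms by increasing depth. The only variable of an atom that can occur in an earlier atom is its parent in the forest. Since the arguments of each atom are distinct variables, (G4) holds. ∎

### D. Optimality

**Proof of Theorem 4 (Optimality).** If $w(S)$ is finite, then every similar set has the same width, and Theorem 1 applies.

Suppose that $w(S)$ is infinite. We construct a similar set $S^\#$ that has no uniform elimination. It has one basic type, and its constraint language consists of the relation symbols of the layouts of $S^+$.

*The set $S^\#$.* Start from the skeleton of a clause $C\in S^+$ with $m$ body atoms. Take basic variables $N,N_1,\dots,N_m$, and a basic variable $Y_o$ for each term occurrence $o$. Use the same $Y_o$ for all occurrences of one variable.

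- To each constructor occurrence, add as arguments the variables $Y_o$ of its immediate subterms.
- To each atom, add the variables $Y_o$ of its arguments. Also add $N$ to the head if it is an atom, and $N_j$ to the $j$-th body atom.
- Take as constraint
$$\mathit{Clause}_C(N)\wedge\bigwedge_j \mathit{Call}_{C,j}(N,N_j)\wedge\bigwedge_o \mathit{At}_{C,o}(N,Y_o).$$

The resulting set $S^\#$ is similar to $S$, and its derivations correspond to those of $S^+$.

In a solution of a canonical layout for $S^\#$, each $N_j$ equals the value of $N$ at the $j$-th child, and the values $Y_o$ agree along every link. By Lemma 2, they are constant on each cell. So a solution over a structure $M$ yields a homomorphism from the layout to $M$. Conversely, a homomorphism yields a solution, in which the fields of a cell are the images of its children. By Lemma 1:

**(†)** $S^\#$ is $M$-unsatisfiable iff $G(d')$ maps homomorphically to $M$ for some consistent derivation $d'$ of $S^+$.

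We also need a rigidity property. If $h:G(d')\to G(d)$ is a homomorphism, then $d'=d$ and $h$ is the identity. Indeed, only roots are labelled by goals, so $h$ sends the root to the root. The relations $\mathit{Call}_{C,j}$ are functional, so $h$ sends children to the corresponding children, with the same labels. The relations $\mathit{At}_{C,o}$ then determine $h$ on the cells.

*Two structures.* Suppose that $U$ is a uniform elimination of $S^\#$, and take $\ell\ge1$ as in (F4). Choose a consistent derivation $d$ of $S^+$ whose canonical layout has a graph $G$ of treewidth at least $\ell$. This graph is connected. Fix a vertex $z$, and let $E(v)$ be the set of edges at a vertex $v$.

For $\epsilon\in\{0,1\}$, the elements of $M_\epsilon$ are the pairs $(v,a)$, where $a\in\mathbb F_2^{E(v)}$ has coordinate sum $\epsilon$ if $v=z$, and $0$ otherwise. A unary relation holds of $(v,a)$ iff it holds of $v$ in $G(d)$. A binary relation holds of $(v,a)$ and $(v',a')$ iff it holds of $v$ and $v'$ in $G(d)$ and $a(vv')=a'(vv')$.

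The map $v\mapsto(v,0)$ is a homomorphism from $G(d)$ to $M_0$. By (†), $S^\#$ is $M_0$-unsatisfiable.

Suppose that some $G(d')$ maps to $M_1$. Composing with the projection to $G(d)$ and using rigidity, we see that $d'=d$ and that the map has the form $v\mapsto(v,a_v)$. Here $a_v(vv')=a_{v'}(vv')$ for every edge $vv'$. The sum of all coordinates of all the $a_v$ is then $0$, since each edge contributes twice. By the definition of $M_1$ it is $1$, a contradiction. So $S^\#$ is $M_1$-satisfiable.

*The game.* It remains to show that Duplicator wins the $\ell$-pebble game on $M_0$ and $M_1$, which contradicts (F4). Take $\beta$ as in (F3), and let $X$ be the set of vertices of $G$ lying under pebbles. Duplicator maintains a vertex $r\in\beta(X)$ and an edge set $F$ whose vertices of odd degree form the symmetric difference $\{z\}\triangle\{r\}$. Initially $r=z$ and $F=\emptyset$.

The map $(v,a)\mapsto(v,\,a+1_{F\cap E(v)})$ is an isomorphism between the parts of $M_0$ and $M_1$ that lie over $G-r$. Duplicator keeps the pebbles paired according to this map.

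Suppose that Spoiler lifts a pair of pebbles, leaving the set $X'\subseteq X$, and plays over a vertex $v$. Choose $r'\in\beta(X'\cup\{v\})$. Both $r$ and $r'$ lie in $\beta(X')$, so a path avoiding $X'$ joins them. Replace $F$ by its symmetric difference with this path, and replace $r$ by $r'$.

The map is unchanged over $X'$. Since $r'\ne v$, it is a bijection between the elements over $v$, and Duplicator answers according to it. The invariant is restored, so Duplicator wins. ∎

**Proof of Theorem 5.** Let $(u_1,v_1),\dots,(u_n,v_n)$ be an instance of Post's correspondence problem. Treat the letters as unary constructors, and let $e$ be a constant. Let $S$ consist of the fact $g(X,X)\leftarrow$ and, for each $i$, the clauses
$$\mathit{false}\leftarrow g(u_i(e),v_i(e)),\qquad g(X,Y)\leftarrow g(u_i(X),v_i(Y)).$$
Over any $\mathbb D$, the set $S$ is unsatisfiable iff the instance has a solution.

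If the instance has no solution, then no consistent derivation of $S^+$ uses the fact $g(X,X)$. The other clauses form a guided set in which both positions are accumulating. So $w(S)$ is finite by Theorem 3.

Suppose that an algorithm as in the statement exists. Run it on $S$. If it halts, evaluate its output over a one-element structure, and accept if the output is satisfiable. This procedure accepts exactly the instances without a solution. But those instances are not recursively enumerable, a contradiction. ∎
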